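# No Training Needed? When Local Vote Extension Nearly Matches Training on VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Extending weak supervision votes to nearby points avoids training an end model. We determine when any method of this kind can nearly match training. A *local scheme* predicts each of $n$ data points from a few votes, selected without looking at their values. Selection and prediction are otherwise arbitrary, so every embedding is allowed. We consider a known family of binary tasks with finite VC dimension, and votes that are independent across points with a constant advantage at each point. Training then makes $O(\log n)$ mistakes.

We prove that local schemes achieve $n^{o(1)}$ mistakes from $n^{o(1)}$ votes per prediction, on every dataset, if and only if the regions where tasks disagree form no polynomially large *webs*. These are configurations that resemble the points and lines of a plane. When the condition holds, the neighborhoods can be precomputed once for all tasks; we do not bound the cost of that step. Decision trees of fixed size over a fixed number of features satisfy the condition. Linear classifiers fail it already in two dimensions.

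## 1 Introduction

A spreadsheet responds quickly because each cell consults a few others, along links laid down before the numbers are entered. Chen et al. [1] sought similar responsiveness in machine learning. In weak supervision (WS), users write noisy labeling functions, and an end model is trained on their votes. The Epoxy system of [1] replaces this training step by copying votes to nearby points in a pre-trained embedding.

Their analysis and its successors [2, 3] give sufficient conditions for a particular extension rule to help in a particular embedding. They do not say whether a gap to the trained model is necessary. A better embedding, several embeddings, or a better way to combine retrieved votes might close it.

When can *some* form of extension replace training? We study a model with one restriction: each prediction reads few votes, chosen before their values are seen. The neighborhoods may be tailored to the dataset and the task family, and any computation may be applied to the retrieved votes.

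There is a simple obstruction. If two tasks disagree at a point but agree on its neighborhood, the neighbors cannot determine its label. Suppose many disagreement regions pass through each point and otherwise barely overlap, like lines in a plane. Then any small neighborhood misses most of them. We call such a configuration a *web*.

Our main theorem says that, for families of finite VC dimension and up to $n^{o(1)}$ factors, **webs are the only obstruction**. Without large webs, we construct neighborhoods that work for every task in the family and every source with independent votes and a constant advantage at each point. The difficulty is that webs concern pairs of tasks, whereas a predictor may confuse the true task with a different rival at every point. We overcome this with a recursion that assigns all of these confusions to a few shared subproblems.

We apply the characterization to several families. For fixed-size decision trees over a fixed number of features, extension can nearly match training, although copying votes can be polynomially worse in every embedding. For linear classifiers on a grid of fixed dimension at least two, we determine the tradeoff between votes read and mistakes up to a logarithm. Nearly matching training there requires $n^{1-o(1)}$ votes per prediction.

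## 2 Preliminaries

We describe the learning problem, the schemes under study, and the quantity that governs them. Related work is discussed in Section 6.

**Weak supervision.** Let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ be a family of tasks with VC dimension $1\le d<\infty$. By Sauer's lemma, it induces at most $(k+1)^d$ label patterns on any $k$ points. A dataset $D\subseteq\mathcal X$ has $n\ge2$ distinct points, labeled by an unknown $h\in\mathcal H$.

A source supplies votes $\lambda(x)\in[-1,1]$, where $0$ is an abstention. It is **$\gamma$-weak** if its votes are independent across points and
$$\mathbb E[\lambda(x)h(x)]\ge\gamma\qquad\text{for every }x\in D.$$
A labeling function that votes with probability $p$ and has accuracy $a$ gives $\gamma=p(2a-1)$. Coverage and accuracy may depend on the point and its class, and $\lambda$ may be an average of several labeling functions. The **clean source** reveals each label independently with probability $1/2$ and otherwise abstains.

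A predictor $f:D\to[-1,1]$ makes $\frac12\sum_{x\in D}|f(x)-h(x)|$ **mistakes**. All mistake bounds are in expectation.

**End models.** Training chooses $g\in\mathcal H$ to maximize $\sum_x\lambda(x)g(x)$. By Hoeffding's inequality, a task that differs from $h$ on $z$ points scores at least as well as $h$ with probability at most $e^{-\gamma^2z/2}$. A union bound gives $O(\gamma^{-2}d\log n)$ mistakes.

**Extension.** We allow every rule that reads few votes.

**Definition 1 (local scheme).** A *$k$-local scheme* chooses for each $x\in D$ a neighborhood $N(x)\subseteq D$ of size at most $k$, and a function that computes $f(x)$ from the votes on $N(x)$. These choices may depend on $D$, $\mathcal H$, a random seed, and the support of the source. The scheme is *precomputed* if they do not depend on the support. A *$\rho$-round scheme* may choose $\rho$ neighborhoods for $x$ in succession, each after reading the previous ones.

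Examples include nearest-neighbor extension in any embedding, fitting a model to retrieved examples, and prompting a model with them. A label model may be fitted on a subsample shared by all neighborhoods. Statistics computed from all $n$ votes are excluded, since they would permit training itself.

**Webs.** A *disagreement set* is a set $h\triangle h'=\{x:h(x)\ne h'(x)\}$ with $h,h'\in\mathcal H$.

**Definition 2 (web).** Let $r\ge1$ be an integer. An *$r$-web* on a finite set $T$ consists of disagreement sets $\Delta_1,\dots,\Delta_t$, with $t\ge1$ and repetitions allowed, and lists $I_x\subseteq\{i:x\in\Delta_i\}$ for $x\in T$, such that:

1. For all distinct $x,y\in T$, at most $|I_x|/r$ indices $i\in I_x$ have $y\in\Delta_i$.
2. $\sum_{x\in T}|I_x|\ge rt$.

The *web number* $\sigma(D)$ is the largest $r$ for which some $T\subseteq D$ carries an $r$-web, or $0$ if there is none. We write $\sigma_{\mathcal H}(n)=\max_{|D|\le n}\sigma(D)$.

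For example, the lines of a projective plane of order $r-1$ satisfy both conditions, with $I_x$ listing the lines through $x$.

## 3 Extending Votes with Precomputed Neighborhoods

Our scheme has three stages. The first two build a *leave-one-out predictor*, which has a rule for guessing each point's label from the true labels of a few other points. The third handles weak votes.

**Hub stage.** In a directed graph without loops, call $x$ a **sink of $\Delta$** if $x\in\Delta$ and no out-neighbor of $x$ lies in $\Delta$. When the web number is small, we construct a random acyclic graph in which each point has few descendants and each disagreement set has few sinks in expectation. Every point of a disagreement set is then one of its few sinks, or has one of them as a descendant.

**Recursion stage.** A few shared anchor points identify a representative task $g$ that approximates $h$. A point checks whether any of its descendants is a sink of $h\triangle g$. If none is, it predicts with $g$. Otherwise it uses a predictor built for the much smaller family of tasks that produce the sink it found.

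Each point has few descendants, so it can request the labels for all branches in advance. Each task has few sinks, so it incurs mistakes in few branches.

**Repetition stage.** We build rules on several disjoint parts of the dataset. Two tasks that these rules usually predict correctly, and that differ at $x$, must differ on many points of $N(x)$. Weak votes can therefore tell them apart.

> **Algorithm 1: Extension with precomputed neighborhoods**
>
> **Input:** dataset $D$, family $\mathcal H$, number of repetitions $b$.
>
> **Preprocessing,** for each $x\in D$:
> 1. Draw disjoint sets $S_1,\dots,S_b\subseteq D\setminus\{x\}$ of size $\lfloor(n-1)/b\rfloor$, uniformly at random.
> 2. Build a leave-one-out predictor on each $S_j\cup\{x\}$ (Appendix B), and keep its rule for $x$. Let $N(x)$ be the set of points read by these $b$ rules.
> 3. Call $g\in\mathcal H$ *regular at $x$* if at most $b/4$ of the rules err on $g$. Store the patterns of the regular tasks on $N(x)\cup\{x\}$.
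>
> **Prediction at $x$:** find a stored pattern $g$ maximizing $\sum_{y\in N(x)}\lambda(y)g(y)$, and return $g(x)$. Return $0$ if none is stored.

## 4 Theoretical Analysis

We first characterize when extension nearly matches an end model. We then compare with standard extension rules and with linear probes. Proofs are in Appendix C.

**Comparison to end models.** The $o(1)$ terms below are uniform over datasets of size $n$.

**Theorem 1 (characterization).** *Let $\mathcal H$ have finite VC dimension, and fix $0<\gamma\le1/2$. The following are equivalent.*

*(a) $\sigma_{\mathcal H}(n)\le n^{o(1)}$.*

*(b) Every dataset has a precomputed $n^{o(1)}$-local scheme that makes at most $n^{o(1)}$ mistakes for every task in $\mathcal H$ and every $\gamma$-weak source.*

*(c) For some constant $\rho$, every dataset has a $\rho$-round $n^{o(1)}$-local scheme that makes at most $n^{o(1)}$ mistakes for every task in $\mathcal H$ under the clean source.*

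Thus noise-free votes, knowledge of the support, and a constant number of adaptive rounds do not change which families can do without training. The theorem follows from two finite-sample bounds.

**Theorem 2 (webs obstruct extension).** *Suppose the dataset $T$ carries an $r$-web. If a $k$-local scheme on $T$ makes at most $M$ mistakes for every task in $\mathcal H$ under the clean source, then*
$$k+4M\ge r.$$
*For a $\rho$-round scheme, the same holds with $k$ replaced by $\rho k(k+1)^{d(\rho-1)}$.*

**Theorem 3 (extension without large webs).** *There is an absolute constant $C$ with the following property. For a dataset $D$ of size $n\ge2$, define $\delta$ by*
$$n^\delta=\big\lceil(\sigma(D)+2)\ln(3n)\big\rceil .$$
*For every $0<\gamma\le1$, Algorithm 1 with a suitable $b$ reads at most*
$$\gamma^{-2}\,n^{C\sqrt d\,\delta^{1/4}}$$
*votes per prediction. The same quantity bounds its mistakes for every task in $\mathcal H$ and every $\gamma$-weak source.*

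We make three observations.

- One preprocessing run serves all tasks and all $\gamma$-weak sources. A user can edit labeling functions without rebuilding the neighborhoods or estimating accuracies.
- A prediction scans at most $(k+2)^d$ stored patterns, where $k=|N(x)|$. Under Theorem 1(a), this takes $n^{o(1)}$ arithmetic operations.
- If (a) fails, there are $c>0$ and arbitrarily large datasets on which every $n^c$-local scheme makes at least $n^c$ mistakes on some task. Training still makes $O(\log n)$.

**Comparison to standard extension.** A *copying rule* predicts $f(x)=\sum_yw_{xy}\lambda(y)$, with $w_{xy}\ge0$ and $\sum_yw_{xy}\le1$. The weights may depend on the dataset, the support, and a seed. This includes the nearest-neighbor and random-neighbor extensions of [1], with any fixed embedding and radius.

**Proposition 1.** *Let $D=\{1,\dots,N\}^v$ with $N,v\ge2$. Under the clean source, every copying rule makes at least $n^{1-1/v}/(2v)$ mistakes on some task that thresholds one coordinate.*

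Section 5 shows that these tasks satisfy Theorem 1(a). Algorithm 1 therefore improves polynomially on copying, whatever embedding is used.

**Comparison to linear probes.** For linear tasks, no such improvement is possible with $n^{o(1)}$ votes. Our lower bound also allows limited global tuning.

**Theorem 4.** *Let $D=\{1,\dots,N\}^v$ with $N,v\ge2$, let $\mathcal H$ consist of the affine halfspaces, and let $1\le k\le n$. There are constants $c_v,C_v>0$ such that:*

*(i) Suppose an oracle chooses one of $m$ given $k$-local schemes after seeing the task and all votes. Under the clean source, some task still incurs at least $c_vm^{-4}(n/k)^{1-1/v}-1$ mistakes.*

*(ii) If $k\ge C_v\gamma^{-2}\ln n$, a precomputed $k$-local scheme makes at most $C_v\gamma^{-2}(n/k)^{1-1/v}\ln n$ mistakes for every task and every $\gamma$-weak source.*

The oracle can, for example, select an embedding, radii, and a label model from a finite menu.

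## 5 Evaluation

We evaluate the characterization analytically on four families; we report no experiments. The parameters $s,v,w$ are fixed.

| Task family | Web number | Extension nearly matches training? |
|---|---|---|
| Decision trees with $s$ leaves and threshold splits on $v$ real features | $O(\log^v n)$ | Yes |
| Boolean functions of any $s$ keywords, on documents of at most $w$ words | $O(1)$ | Yes |
| Lines in a disjoint union of projective planes of all prime orders, and the empty set | Above $\sqrt n$ on each plane | No |
| Halfspaces in $\mathbb R^v$, $v\ge2$ | Not $n^{o(1)}$ | No |

**Proposition 2.** *These four families have finite VC dimension and satisfy the stated bounds on the web number.*

VC dimension does not determine the answer. Lines have VC dimension two and fail, while trees can have arbitrarily large VC dimension and succeed. Linear separability does not determine it either, since coordinate thresholds succeed and general halfspaces fail.

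## 6 Related Work

**Weak supervision with embeddings** is studied in Epoxy [1], Liger [2], and Embroid [3]. These works bound the benefit of specific extension rules using smoothness in given embeddings. We optimize over all neighborhoods and prediction rules. Unlike them, we assume a known task family.

**Local and retrieval-based learning** goes back to Bottou and Vapnik [4]. The closest general analysis is by Basu, Rawat, and Zaheer [5], who bound the risk of local empirical risk minimization in a given metric under local regularity. Backurs, Blum, and Gupta [6] predict Lipschitz functions from few label queries, and Baxter [7] derives a metric from a distribution over tasks. The low-crossing paths of Chazelle and Welzl [8] give good neighborhoods for copying. We know of no earlier necessary and sufficient condition for arbitrary local schemes to attain the training rate.

**Combinatorial tools.** Our lower bounds use Le Cam's two-point method, and our exchangeability arguments follow the leave-one-out analysis of Haussler, Littlestone, and Warmuth [9]. The first web condition is a form of spreadness, as used for sunflowers [10]. The nested samples of hubs are inspired by Thorup and Zwick [11], and the anchors use the entropy argument of correlation rounding [12]. Disjoint recovery sets are standard in local decoding [13]. A related contrast between boxes and point–line configurations appears in incidence geometry [14].

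## 7 Conclusion

For known task families of finite VC dimension and independent weak votes, the web number decides whether local extension can replace training, up to $n^{o(1)}$ factors. Our bounds do not determine the optimal subpolynomial overhead. It also remains open to learn the neighborhoods from pre-training tasks when the family is unknown.

## References

[1] M. Chen, D. Fu, F. Sala, S. Wu, R. Mullapudi, F. Poms, K. Fatahalian, C. Ré. Train and you'll miss it: Interactive model iteration with weak supervision and pre-trained embeddings. arXiv:2006.15168, 2020.

[2] M. Chen, D. Fu, D. Adila, M. Zhang, F. Sala, K. Fatahalian, C. Ré. Shoring up the foundations: Fusing model embeddings and weak supervision. UAI, 2022.

[3] N. Guha et al. Embroid: Unsupervised prediction smoothing can improve few-shot classification. NeurIPS, 2023.

[4] L. Bottou, V. Vapnik. Local learning algorithms. *Neural Computation*, 1992.

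[5] S. Basu, A. Rawat, M. Zaheer. Generalization properties of retrieval-based models. arXiv:2210.02617, 2022.

[6] A. Backurs, A. Blum, N. Gupta. Active local learning. COLT, 2020.

[7] J. Baxter. The canonical distortion measure for vector quantization and function approximation. ICML, 1997.

[8] B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 1989.

[9] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

[10] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

[11] M. Thorup, U. Zwick. Approximate distance oracles. *JACM*, 2005.

[12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[13] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC, 2000.

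[14] A. Basit, A. Chernikov, S. Starchenko, T. Tao, C.-M. Tran. Zarankiewicz's problem for semilinear hypergraphs. *Forum of Mathematics, Sigma*, 2021.

[15] B. Bollobás. On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1965.

# Appendix

We list the parameters (Appendix A), construct the leave-one-out predictor (Appendix B), and prove the stated results (Appendix C).

## A Glossary

Fix $D$, write $\sigma=\sigma(D)$, and identify tasks with their restrictions to $D$.

| Symbol | Value | Used for |
|---|---|---|
| $Z$ | $n^{2d}$ | Bound on the number of tasks |
| $q$ | $\lceil(\sigma+2)\ln(3n)\rceil=n^\delta$ | Out-degree of the hub graph |
| $K$ | $2q^2n^{\sqrt\delta}$ | Bound on descendants and sinks |
| $\ell$ | $\lceil\log_2n\rceil$ | Number of representative maps |
| $L$ | $\lceil\sqrt d\,\delta^{-1/4}\rceil$ | Recursion depth |
| $R$ | $Z^{1/L}$ | Shrinkage of the family per level |
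| $U$ | $6R(\ell K)^L\log_2Z$ | Cost of the leave-one-out predictor |
| $b$ | $\lceil4\gamma^{-2}\ln(nZ)\rceil$ | Number of repetitions |

The second web condition gives $\sigma\le n$. Hence $4\le q\le n^4$ and $\delta\le4$. Also $\ell\le q$, so
$$\ell K\le q^4n^{\sqrt\delta}\le n^{9\sqrt\delta}.$$
Put $\eta=\sqrt d\,\delta^{1/4}$. Then $R\le n^{2\eta}$ and $(\ell K)^L\le n^{22\eta}$. Each of $4$, $d$, and $\log_2n$ is at most $q^{\sqrt d}\le n^{3\eta}$. Consequently, with absolute implied constants,
$$U\le n^{O(\eta)},\qquad 5Ub\le\gamma^{-2}n^{O(\eta)}.\tag{1}$$

## B Additional Algorithmic Details

Throughout this section, $T$ is any nonempty subset of $D$. Graphs are directed and have no loops. A vertex is not its own descendant.

### B.1 Hubs

**Lemma 1.** *There is a random graph on $T$ with out-degrees at most $q$ in which each disagreement set has at most $q$ sinks in expectation.*

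*Proof.* Consider the finite zero-sum game in which one player chooses a graph of out-degree at most $q$, the other chooses a disagreement set, and the payoff is its number of sinks. The payoffs are integers, so the second player has a rational optimal strategy. By the minimax theorem, it suffices to find, for any sequence $\Delta_1,\dots,\Delta_t$, a graph with at most $q$ sinks per set on average.

Put $r=\sigma+1$. For each $x$, start with no outgoing edges and $I_x=\{i:x\in\Delta_i\}$. While $x$ has fewer than $q$ outgoing edges, look for $y\in T\setminus\{x\}$ that lies in $\Delta_i$ for more than $|I_x|/r$ indices $i\in I_x$. If there is one, add $x\to y$ and remove those indices from $I_x$. Otherwise stop.

At the end, $I_x$ lists exactly the sets of which $x$ is a sink. If $x$ received $q$ edges, then
$$|I_x|\le te^{-q/r}\le t/n.$$
These lists have total size at most $t$. Every other list satisfies the first web condition. Their total size is less than $rt$, since otherwise they would form an $r$-web after the former lists were emptied. The average number of sinks is therefore at most $r+1\le q$. ∎

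**Lemma 2.** *There is a random acyclic graph on $T$ in which each vertex has at most $K$ descendants, and each disagreement set has at most $K$ sinks in expectation.*

*Proof.* Let $J=\lceil\delta^{-1/2}\rceil$ and $B=\lfloor n^{1/J}\rfloor+1$. Then $J\le1+\sqrt{\ln n}\le q$ and $2\le B\le2n^{\sqrt\delta}$.

Set $T_0=T$. Let $T_{j+1}$ be a uniformly random subset of $T_j$ of size $\lfloor|T_j|/B\rfloor$. Since $B^J>n$, we have $T_J=\emptyset$. For each $x\in T_j\setminus T_{j+1}$, draw the graph of Lemma 1 on $T_{j+1}\cup\{x\}$ and keep only the edges leaving $x$.

Every edge goes to a later layer, so the graph is acyclic and its paths have at most $J-1$ edges. Each vertex has at most $2q^{J-1}\le2n^{\sqrt\delta}\le K$ descendants.

Fix a disagreement set $\Delta$, and condition on a nonempty $T_j$. Choose $x$ uniformly from $T_j\setminus T_{j+1}$. Given the set $T_{j+1}\cup\{x\}$, the point $x$ is uniform in that set. By Lemma 1, it is a sink of $\Delta$ with probability at most $q/(|T_{j+1}|+1)$. The expected number of sinks in this layer is thus at most
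$$\frac{q|T_j|}{|T_{j+1}|+1}\le qB.$$
Summing over layers gives $JqB\le K$. ∎

### B.2 Anchors

Let $G\subseteq\mathcal H$ be nonempty. A set $Q\subseteq T$ partitions $G$ into cells according to the labels on $Q$. A *random representative map* $\pi$ chooses one uniformly random task from each cell and sends the whole cell to it. Thus $\pi(h)$ can be computed from $h|_Q$.

Call $y$ **light for $\pi$** if at most $|G|/R$ tasks $h\in G$ satisfy $y\in h\triangle\pi(h)$.

**Lemma 3.** *There is a set $Q\subseteq T$ with $|Q|\le KR\log_2Z$ such that each $y\in T$ is light with probability at least $1-1/(2K)$.*

*Proof.* Draw $h$ uniformly from $G$, and let $\operatorname{Ent}$ denote entropy in bits. Starting from $Q=\emptyset$, add a point $y\in T$ whenever
$$\operatorname{Ent}\big(h(y)\,\big|\,h|_Q\big)>\frac1{KR}.$$
By the chain rule, this stops after at most $KR\log_2|G|$ additions.

Fix $y$, and let $p=\Pr(h(y)=1\mid h|_Q)$. Given $h|_Q$, the tasks $h$ and $\pi(h)$ are independent and uniform in the same cell. Binary entropy is at least $4p(1-p)$, so
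$$\Pr_{h,\pi}\big(y\in h\triangle\pi(h)\big)=\mathbb E[2p(1-p)]\le\frac1{2KR}.$$
Markov's inequality over $\pi$ proves the claim. ∎

### B.3 The leave-one-out predictor

A *rule for $x$* consists of a subset of $T\setminus\{x\}$ and a $\{-1,1\}$-valued function of the true labels on that subset.

> **Algorithm 2: Build$(G)$, on a fixed set $T$**
>
> If $|G|\le1$, predict with its only task, or with $+1$ if it is empty. Otherwise:
> 1. Choose $Q$ by Lemma 3. Independently draw a graph from Lemma 2 and representative maps $\pi_1,\dots,\pi_\ell$.
> 2. For every pair $(i,y)$ with $y$ light for $\pi_i$, run Build$(G_{i,y})$ with fresh randomness, where
> $$G_{i,y}=\{h\in G: y\text{ is a sink of }h\triangle\pi_i(h)\}.$$
> 3. For each $x$, choose an index $i(x)$ such that every descendant of $x$ is light for $\pi_{i(x)}$. *Abandon* $x$ if no such index exists or if $x\in Q$.
>
> **Rule for $x$.** An abandoned point reads nothing and returns $+1$. Any other point reads $Q$, its descendants, and the points read by its rules in Build$(G_{i(x),y})$ for all descendants $y$. It then proceeds as follows.
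> - Compute $g=\pi_{i(x)}(h)$ from the labels on $Q$. Return $+1$ if they match no cell.
> - If no descendant is a sink of $h\triangle g$, return $g(x)$.
> - Otherwise choose such a descendant $y$, and apply the rule for $x$ from Build$(G_{i(x),y})$.

The sink test uses only labels that were read, because an out-neighbor of a descendant is also a descendant. No rule reads its own point, and the set it reads does not depend on $h$.

**Lemma 4.** *Every rule of Build$(\mathcal H)$ reads at most $U$ labels. For each $h\in\mathcal H$, the expected number of errors on $T$ is at most $U$.*

*Proof.* If $y$ is light for $\pi_i$, then $|G_{i,y}|\le|G|/R$, so the recursion terminates. Let $k_j$ be the largest number of labels read by a rule of Build$(G)$ over all $|G|\le R^j$. Let $M_j$ be the largest expected number of errors over such $G$ and all $h\in G$. Then $k_0=M_0=0$, and
$$k_j\le KR\log_2Z+K+Kk_{j-1}.\tag{2}$$

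Fix $h\in G$. We count three kinds of error.

*Abandoned points.* Condition on the graph. By Lemma 3 and a union bound, each map makes all descendants of $x$ light with probability at least $1/2$. No index works with probability at most $2^{-\ell}\le1/n$. So at most $|Q|+1$ points are abandoned in expectation.

*Errors from a representative.* Suppose $x$ returns $g(x)\ne h(x)$. Starting at $x$, follow edges inside $h\triangle g$ until a sink is reached. No descendant of $x$ is a sink, so this sink is $x$ itself. The maps are independent of the graph. By Lemma 2, there are therefore at most $\ell K$ pairs $(i,y)$ in expectation with $y$ a sink of $h\triangle\pi_i(h)$. This bounds the second kind of error.

*Errors from a recursive rule.* A rule from Build$(G_{i,y})$ is applied only when $h\in G_{i,y}$. As just shown, at most $\ell K$ pairs have this property in expectation. Given the graph and the maps, each corresponding predictor makes at most $M_{j-1}$ expected errors on all of $T$.

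Together,
$$M_j\le KR\log_2Z+1+\ell K+\ell KM_{j-1}.\tag{3}$$
The additive terms in (2) and (3) are at most $3\ell KR\log_2Z$. Since $\ell K\ge2$, summing the geometric series gives
$$k_j,\;M_j\le6R(\ell K)^j\log_2Z.$$
Take $j=L$ and use $|\mathcal H|\le Z=R^L$. ∎

## C Proofs

### C.1 Proof of Theorem 3

Run Algorithm 1 with $b$ from Appendix A, using Build$(\mathcal H)$ on each $S_j\cup\{x\}$. By Lemma 4, $|N(x)|\le Ub$.

Fix $h$ and $j$, and choose $x$ uniformly from $D$. The set $S_j\cup\{x\}$ has size $\lceil n/b\rceil$. Given this set, $x$ is uniform in it. By Lemma 4, the $j$th rule errs with probability at most $Ub/n$. Markov's inequality, applied to the fraction of the $b$ rules that err, shows that $h$ is irregular at no more than $4Ub$ points in expectation.

Now fix the preprocessing and a point $x$ at which $h$ is regular. Let $g$ be regular at $x$ with $g(x)\ne h(x)$. At least $b/2$ rules are correct for both tasks. Each of these gives different outputs on $g$ and $h$, so it reads a point of $g\triangle h$. The rules read disjoint sets, and hence
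$$|N(x)\cap(g\triangle h)|\ge b/2.$$
The task $g$ scores at least as well as $h$ only if
$$\sum_{y\in N(x)\cap(g\triangle h)}\lambda(y)h(y)\le0.$$
By Hoeffding's inequality, this has probability at most $e^{-\gamma^2b/4}\le1/(nZ)$. A union bound over $g$ shows that the prediction at $x$ is wrong with probability at most $1/n$.

The total is at most $4Ub+1\le5Ub$ mistakes, and (1) completes the proof. ∎

### C.2 Proof of Theorem 2

We may assume $k<r$. By the first web condition, in any graph on $T$ with out-degrees at most $k$,
$$\#\{i\in I_x:x\text{ is a sink of }\Delta_i\}\ge(1-k/r)|I_x|.\tag{4}$$

Write $\Delta_i=h_i\triangle h_i'$. The support of the clean source does not depend on the task, so use the same support and seed for all tasks. Apply (4) to the graph joining $x$ to $N(x)\setminus\{x\}$.

If $x$ is uncovered and is a sink of $\Delta_i$, it reads identical votes under $h_i$ and $h_i'$. Its two losses then sum to one. Each point is uncovered with probability $1/2$. Summing over points and indices and taking expectations gives
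$$2tM\ge\frac12\Big(1-\frac kr\Big)\sum_x|I_x|\ge\frac{(r-k)t}{2}.$$
Thus $k+4M\ge r$.

For a $\rho$-round scheme, fix the support, the seed, and $x$. By Sauer's lemma, each round has at most $(k+1)^d$ outcomes as $h$ ranges over $\mathcal H$. At most $\rho k(k+1)^{d(\rho-1)}$ points are read across all possible histories. A one-round scheme can read all of them and simulate the original scheme. ∎

### C.3 Proof of Theorem 1

Under (a), $\delta\to0$ uniformly over datasets, so Theorem 3 gives (b). The clean source is $\gamma$-weak for $\gamma\le1/2$, so (b) gives (c).

Suppose (a) fails. Then for some $c>0$ and infinitely many $n$, a set $T$ of size at most $n$ carries an $r$-web with $r\ge n^c\ge|T|^c$. These sets grow without bound because $|T|\ge r$. Theorem 2, applied to them, contradicts (c). ∎

### C.4 Proof of Theorem 4

**Lower bound.** Draw $u$ uniformly from the unit sphere and $\theta$ uniformly from $[-2\sqrt vN,2\sqrt vN]$. For a width $0<\omega\le1$, let
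$$\Sigma=\{x\in D:\theta<\langle u,x\rangle\le\theta+\omega\}.$$
For every $u$, each point lies in $\Sigma$ with probability $\omega/(4\sqrt vN)$. Hence
$$\mathbb E|\Sigma|=\frac{\omega n^{1-1/v}}{4\sqrt v},$$
and $u$ remains uniform given $x\in\Sigma$. For $y\ne x$,
$$\Pr(y\in\Sigma\mid x\in\Sigma)\le\Pr\big(|\langle u,x-y\rangle|\le\omega\big)=O_v\big(\omega/\|x-y\|\big).$$

Fix the support and seeds. Call $x\in\Sigma$ *crowded* if one of its $m$ neighborhoods contains another point of $\Sigma$. The $j$th closest other grid point is at distance $\Omega_v(j^{1/v})$. So, given $x\in\Sigma$, the point is crowded with probability at most $A_v\omega(mk)^{1-1/v}$, for some constant $A_v\ge1$. Choose
$$\omega=\frac1{8A_vm(mk)^{1-1/v}}.$$
The expected number of crowded points is then at most $\mathbb E|\Sigma|/(8m)$.

Order $\Sigma$ along $u$; almost surely there are no ties. Take $m$ consecutive groups of $z=\lfloor|\Sigma|/m\rfloor$ points. There are halfspaces $h_0,\dots,h_m$, depending only on $u$ and $\theta$, such that $h_{j-1}$ and $h_j$ differ on $D$ exactly in group $j$.

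Let $V_j$ count the uncovered points of group $j$. Given $u$ and $\theta$, it has mean $z/2$ and variance $z/4$. Bounding the largest deviation by the root of the sum of squared deviations gives
$$\mathbb E\big[\min_jV_j\mid u,\theta\big]\ge\frac z2-\frac{\sqrt{mz}}2\ge\frac{z-m}4.$$

The oracle assigns the same scheme to two of the $m+1$ tasks. They agree outside $\Sigma$ and disagree on at least one whole group. Every uncovered, uncrowded point of that group receives the same prediction under both. The total loss over the $m+1$ tasks is therefore at least $\min_jV_j$ minus the number of crowded points.

The tasks are independent of the support and seeds. If every task incurs at most $M$ mistakes, then
$$(m+1)M\ge\frac{\mathbb E|\Sigma|}{4m}-\frac{m+1}4-\frac{\mathbb E|\Sigma|}{8m}.$$
Substituting $\omega$ proves (i).

**Upper bound.** Divide each axis into intervals with lengths between $\frac12\lfloor k^{1/v}\rfloor$ and $\lfloor k^{1/v}\rfloor$. The resulting boxes have between $k/4^v$ and $k$ points. A halfspace is nonconstant on $O_v((n/k)^{1-1/v})$ boxes: it splits at most one box in each diagonal chain oriented by the signs of its normal vector.

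Let $\Lambda=\ln(n^2Z)=O_v(\ln n)$. In each box, predict with a halfspace $g$ that maximizes $\frac12\sum_y\lambda(y)g(y)$ over the box, with a bonus of $2\Lambda/\gamma$ if $g$ is constant there.

By Hoeffding's inequality and a union bound, the following holds with probability at least $1-1/n$. For every box and every $g$ that differs from $h$ on $z$ of its points, the score of $h$ minus that of $g$, before bonuses, is at least
$$\gamma z-\sqrt{2z\Lambda}\ge\gamma z/2-\Lambda/\gamma.$$
On this event, each box has at most $6\Lambda/\gamma^2$ errors.

If $h$ is constant on a box, the bonus makes it beat every nonconstant pattern. It also beats the opposite constant, since the box has more than $2\Lambda/\gamma^2$ points when $C_v$ is large enough. Such boxes have no errors. The failure event adds at most one expected mistake, which proves (ii). ∎

### C.5 Proof of Proposition 1

Choose $h$ uniformly from the $v(N-1)$ increasing coordinate thresholds that split the grid. Any two distinct grid points receive different labels with probability at least $1/(vN)$.

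At an uncovered point, weight placed on a covered point therefore incurs expected loss at least $1/(vN)$ per unit. All remaining weight, out of a total of one, incurs loss $1/2\ge1/(vN)$ per unit. There are $n/2$ uncovered points in expectation, so some threshold incurs at least $n/(2vN)$ mistakes. ∎

### C.6 Proof of Proposition 2

Each family induces polynomially many label patterns on a finite set, and so has finite VC dimension.

For the upper bounds, suppose each $T\subseteq D$ has a graph of out-degree at most $k$ in which every disagreement set has at most $c$ sinks. For an $r$-web with $r>k$, summing (4) gives $ct\ge(r-k)t$. Hence
$$\sigma(D)\le k+c.\tag{5}$$

**Decision trees.** Replace each feature value by its rank among the distinct values in $T$. Choose one representative point in every nonempty dyadic box, and join $x$ to the representatives, other than itself, of the boxes containing it. Out-degrees are at most $(\ell+1)^v$.

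A disagreement set is a union of at most $s^2$ boxes, and thus of at most $s^2(2\ell+2)^v$ dyadic boxes. Only the representatives of those dyadic boxes can be its sinks. Apply (5).

**Keyword rules.** View documents as sets of words. A disagreement set is a union of at most $4^s$ sets of the form
$$\{x:W\subseteq x,\ x\cap V=\emptyset\},\qquad |V|\le2s.\tag{6}$$
For each $W$, choose a minimal collection $F_W$ of documents in $T$ containing $W$ that meets every set (6) with this $W$ that meets $T$. By minimality, each member of $F_W$ avoids some set of at most $2s$ words that all other members intersect.

Bollobás's theorem [15] states that a family of pairs $(A_i,B_i)$ with $|A_i|\le w$ and $|B_i|\le2s$, in which $A_i\cap B_j=\emptyset$ exactly when $i=j$, has at most $\binom{w+2s}{w}$ members. This bounds $|F_W|$.

Join $x$ to all other members of $F_W$, for every $W\subseteq x$. Out-degrees are at most $2^w\binom{w+2s}{w}$. A sink of a set (6) must be the only member of $F_W$ in that set, so a disagreement set has at most $4^s$ sinks. Apply (5).

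**Lines.** Every line is a disagreement set, because the empty set is a task. A plane of order $r-1$ has $n=r^2-r+1$ points and equally many lines. Each point lies on $r$ lines, and any other point lies on exactly one of them. This is an $r$-web with $r>\sqrt n$.

**Halfspaces.** Theorem 4(i) with $m=1$ rules out Theorem 1(b), and hence Theorem 1(a). ∎
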